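# Large Inertia: A Sharp Escape Law for Minibatch Momentum and Its Effect on Flat Minima Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion theory of Xie et al. (2022) predicts that Momentum and Stochastic Gradient Descent (SGD) leave a loss valley with the same exponent once their learning rates are matched. We show that this prediction fails for large inertia, and we prove the law that replaces it. We analyze the discrete heavy-ball algorithm with state-dependent, non-Gaussian minibatch noise, using no diffusion, quadratic or quasi-equilibrium approximation. In a one-dimensional valley, the escape exponent is determined by the noise variance averaged over the frictionless orbits. When $1-\beta_1$ is polynomially smaller than the squared learning rate, we also obtain the exact prefactor and an exponential limit law. The sharp law extends to independent coordinates with parameter-wise inertia, and a lower bound on the exponent holds in every dimension. As a consequence, Momentum can reverse the preference of SGD between a flat and a sharp minimum.

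## 1. Introduction

Momentum is used in most training of deep networks, so it matters whether it changes the minima that training selects. Xie et al. (2022) studied this question through the mean time to escape from a minimum $a$ over a saddle point $b$. In the notation of Section 2, their Theorem 3 gives the value

$$
\frac{\pi}{|H_b|}\left[\sqrt{1+\frac{4|H_b|}{\mu^2}}+1\right]\exp\left[\frac{\Delta L}{\varepsilon}\left(\frac{s}{\sigma(a)}+\frac{1-s}{\sigma(b)}\right)\right]. \tag{1}
$$

Here $\sigma$ is the noise variance, $\varepsilon$ is half the effective learning rate, $\mu$ is the friction, and $s\in(0,1)$ is left undetermined. Small $\mu$ means large inertia. They concluded that Momentum has almost no effect on flat minima selection. Their derivation is formal and uses a diffusion model.

Rigorous work has since covered several neighboring problems. For Langevin dynamics with fixed friction and constant noise, Lee et al. (2025) proved the Eyring–Kramers law, following spectral results of Hérau et al. (2008). Nectoux (2026) proved it for a class of non-Gibbsian elliptic diffusions. Azizian et al. (2025) obtained the exponents for discrete SGD. Li (2026) bounded exit times of Momentum under persistent sampling. None of these results covers vanishing friction with state-dependent noise.

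The closest ideas come from physics. Kramers (1940) described weakly damped escape as a diffusion of energy. Mel'nikov and Meshkov (1986) formally derived the factor $A(\delta)$ below for thermal noise; see also Pollak et al. (1989). Orbit-averaged activation energies appear in formal work such as Dykman et al. (2005). They are also suggested by the averaging principle (Freidlin and Wentzell, 2012, Chapter 8), which treats fixed temperature. Souza and Tao (2018) studied other differences between inertial and overdamped transitions.

This paper makes two contributions. **1)** We prove an escape law for the minibatch algorithm as friction and temperature vanish together. It has an explicit exponent, an exact prefactor and no free parameter. The chain has no Gibbs measure and need not have a transition density. **2)** We show that large inertia changes the exponent in (1) and can reverse flat minima selection (Table 1).

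*Table 1. SGD versus Momentum with large inertia.*

| | SGD | Large inertia |
|---|---|---|
| Noise statistics in the exponent | All cumulants | Variance only |
| Relevant part of the valley | Escape path | Everything below the barrier |
| Exponent in Proposition 2 | $\asymp H^{-1}$ | $\asymp (HH_-)^{-1/2}$ |

Section 2 sets up the dynamics, Section 3 states the escape laws, and Section 4 applies them to minima selection. Section 5 lists what remains open. All proofs are in Appendix A.

## 2. Momentum and Orbits

### 2.1 Prerequisites for Momentum Dynamics

We study the iteration

$$
m_t=\beta_1m_{t-1}+\beta_3\big(L'(\theta_t)+\xi_t\big),\qquad \theta_{t+1}=\theta_t-\eta m_t .
$$

Its time step, friction and temperature are

$$
h=\sqrt{\eta\beta_3},\qquad \mu=\frac{1-\beta_1}{h},\qquad \varepsilon=\frac{h}{2\mu}=\frac{\eta\beta_3}{2(1-\beta_1)} .
$$

In terms of the damping and mass of Xie et al. (2022), $\mu=\gamma\sqrt M$. The matched SGD has learning rate $2\varepsilon$. For the common choice $\beta_3=1-\beta_1$, we have $\varepsilon=\eta/2$ and $\mu^2=(1-\beta_1)/\eta$.

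**Assumption 1 (Minibatch Noise).** Given the past, the law of $\xi_t$ depends only on $\theta_t$. It is centered and uniformly bounded. Its variance $\sigma(\theta)>0$ and third moment $\sigma_3(\theta)$ are smooth.

This covers independent minibatches of fixed size from a finite data set with smooth losses and nonvanishing gradient variance. It allows the relation $\sigma=|L''|/B$ near critical points, with batch size $B$, that underlies (1).

**Assumption 2 (Loss Valley).** $L$ is smooth near $[b_-,b]$, with $L(a)=0$ and $L(b_-)>L(b)=\Delta L$. Moreover, $L'<0$ on $[b_-,a)$, $L'>0$ on $(a,b)$, $L'(b)=0$, and $H_a=L''(a)>0>L''(b)=H_b$.

The algorithm starts at $a$ with zero momentum. The escape time $\tau$ is the first iteration with $\theta_t\notin(b_-,b)$.

### 2.2 The Orbit Temperature

Let $E(x,v)=v^2/2+L(x)$ for $x\in[b_-,b]$. For $0<e\le\Delta L$, define

$$
I(e)=\iint_{E\le e}dx\,dv,\qquad J(e)=\iint_{E\le e}\sigma(x)\,dx\,dv,\qquad T(e)=\frac{J(e)}{I(e)} .
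$$

Thus $T(e)$ is the mean noise variance inside the orbit of energy $e$. A star denotes the value at $e=\Delta L$. Put

$$
V=\int_0^{\Delta L}\frac{de}{T(e)},\qquad \delta=\frac{\mu I_*}{\varepsilon T_*},\qquad 
A(\delta)=\exp\Big(-\sum_{n\ge1}\frac1n\operatorname{erfc}\frac{\sqrt{n\delta}}2\Big).
$$

Clearly $A(\delta)\to1$ as $\delta\to\infty$. We use one classical fact about Gaussian random walks (Siegmund, 1985, where $A(\delta)/\delta$ is written $\nu(\sqrt{2\delta})$).

**Fact.** Let $O_u$ be the overshoot above level $u$ of a random walk with $\mathcal N(\delta,2\delta)$ steps. Then $\mathbb E e^{-O_u}\to A(\delta)/\delta$ as $u\to\infty$. Also, $A(\delta)/\delta\to1$ as $\delta\to0$.

## 3. Analysis of Momentum Dynamics

**Large inertia changes the barrier.** The first result allows the friction to vanish arbitrarily slowly.

**Theorem 1 (The Escape Exponent).** *Under Assumptions 1 and 2, if $\varepsilon\to0$, $\mu\to0$ and $\varepsilon\log\mu\to0$, then*

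$$
\varepsilon\log\mathbb E\tau\to V .
$$

See Appendix A.2 for the proof. Since the limit is joint, the exponent at any sufficiently small fixed $\mu$ is also close to $V$.

**Momentum escapes minima.** Our main result determines the escape time up to a factor $1+o(1)$.

**Theorem 2 (The Sharp Escape Law).** *Suppose Assumptions 1 and 2 hold, and fix $\alpha\in(0,1/2)$. As $\varepsilon\to0$, uniformly for $\varepsilon^{1/\alpha}\le\mu\le\varepsilon^{1/2+\alpha}$,*

$$
\mathbb E\tau=(1+o(1))\,\frac{2\pi}{\sqrt{\eta\beta_3H_a}}\;\frac{\sigma(a)}{T_*}\;\frac{e^{V/\varepsilon}}{A(\delta)}, \tag{2}
$$

*and $\tau/\mathbb E\tau$ converges in law to a standard exponential variable.*

See Appendix A.3 for the proof. For $\beta_3=1-\beta_1=\eta^p$, Theorem 1 covers every $p>1$ and Theorem 2 covers every $p>2$. The prefactor changes regime at $p=3$: we have $A(\delta)\to1$ for $p<3$ and $A(\delta)\sim\delta$ for $p>3$.

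Only the variance of the noise enters (2). For SGD, even the exponent depends on the whole cumulant generating function (Azizian et al., 2025). Skewness and state dependence could each add a term of order $\mu/\varepsilon$ to $\log\mathbb E\tau$, and this ratio may diverge. Both terms are odd in the velocity, so they cancel along each orbit.

**Higher dimensions.** Let $\theta\in\mathbb R^n$, with smooth $L$ and centered bounded noise of smooth positive definite covariance $\Sigma(\theta)$. Suppose that a component $\mathcal W$ of $\{L<\Delta L\}$ is bounded and has $a$ as its only critical point, with $L(a)=0$. Define

$$
T^+(e)=\max_\pi\frac{\int v^\top\Sigma v\,d\pi}{\int|v|^2\,d\pi},
$$

where $\pi$ ranges over the invariant probability measures of $\ddot\theta=-\nabla L$ on $\{\theta\in\mathcal W,\ E=e\}$.

**Proposition 1 (A Lower Bound in Every Dimension).** *As $\varepsilon,\mu\to0$, the exit time from any set containing $\mathcal W$ satisfies*

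$$
\liminf\varepsilon\log\mathbb E\tau\ge\int_0^{\Delta L}\frac{de}{T^+(e)} .
$$

In one dimension $T^+=T$, so the bound is attained. The proof is in Appendix A.2.

## 4. Flat Minima Selection

**The opposite wall matters.** A particle with large inertia visits both sides of the valley many times before it escapes. It therefore feels noise that lies off the escape path.

**Proposition 2 (Momentum Reverses Selection).** *For any $H_-\ge H>0$ there is a valley, generated by two data points with batch size one, with the following properties. We have $H_a=|H_b|=H$ and $\Delta L=1/4$. The opposite wall has curvature $H_-$, and $\sigma=|L''|$ outside a small neighborhood of the inflection point. For small $\varepsilon$,*

$$
\frac1{5H}\le\varepsilon\log\mathbb E\tau_{\rm SGD}\le\frac2H,
\qquad\text{while}\qquad
\frac1{8\sqrt{HH_-}}\le V\le\frac1{2\sqrt{HH_-}} .
$$

See Appendix A.4. Formula (1) predicts the exponent $1/(4H)$ for every $s$, so it can be wrong by an arbitrarily large factor in the exponent. Compare $(H,H_-)=(1,10^6)$ with $(16,16)$. SGD stays exponentially longer at the first minimum, which has the smaller Hessian. Momentum with large inertia stays exponentially longer at the second.

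**Parameter-wise inertia.** Xie et al. (2022) proposed giving each parameter its own inertia. For independent coordinates and inertia constant in time, the escape rates add.

**Proposition 3 (Separable Losses).** *Let $L(\theta)=\sum_{i=1}^nL_i(\theta_i)$. Suppose the coordinates evolve independently and each satisfies the hypotheses of Theorem 2, with its own $\beta_1$ and $\beta_3$. Let $\bar\tau_i$ be the value (2) for coordinate $i$. If $\tau$ is the exit time from the product of the valleys, then $\tau\sum_i\bar\tau_i^{-1}$ converges to a standard exponential law, and its mean tends to $1$.*

See Appendix A.5.

## 5. Conclusion

Large inertia replaces the noise along the escape path by an average over the valley, and this changes minima selection. Our sharp law is limited to one-dimensional valleys and their independent products. For coupled coordinates we have proved only a lower bound. We have not determined the prefactor for $\mu$ of order $\sqrt\varepsilon$ or larger, nor treated inertia that adapts to the observed gradients.

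## References

- Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P. (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- Dykman, M., Schwartz, I., Shapiro, M. (2005). Scaling in activated escape of underdamped systems. arXiv:cond-mat/0505260.
- Freidlin, M., Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Hall, P., Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Hérau, F., Hitrik, M., Sjöstrand, J. (2008). Tunnel effect for Kramers–Fokker–Planck type operators. arXiv:math/0703684.
- Kramers, H. (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* 7, 284.
- Kushner, H. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
- Lee, S., Ramil, M., Seo, I. (2025). Eyring–Kramers law for the underdamped Langevin process. arXiv:2503.12610.
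- Li, H. (2026). Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191.
- Mel'nikov, V., Meshkov, S. (1986). Theory of activated rate processes: exact solution of the Kramers problem. *J. Chem. Phys.* 85, 1018.
- Nectoux, B. (2026). The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087.
- Pollak, E., Grabert, H., Hänggi, P. (1989). Theory of activated rate processes for arbitrary frequency dependent friction. *J. Chem. Phys.* 91, 4073.
- Siegmund, D. (1985). *Sequential Analysis*. Springer.
- Souza, A., Tao, M. (2018). Metastable transitions in inertial Langevin systems. arXiv:1801.05776.
- Xie, Z., Wang, X., Zhang, H., Sato, I., Sugiyama, M. (2022). Adaptive Inertia: disentangling the effects of adaptive learning rate and momentum. ICML. arXiv:2006.15815.

## Appendix A. Proofs

The general tools are classical: perturbed test functions (Kushner, 1984), exponential tilting and overshoots (Siegmund, 1985), Khasminskii's moment argument, and Skorokhod embedding.

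### A.1 Notation and Lemmas on Orbits

Set $x_t=\theta_t$ and $v_t=-\eta m_{t-1}/h$. One step of $z=(x,v)$ is

$$
v'=v-h(\mu v+L'(x)+\xi),\qquad x'=x+hv',\qquad h=2\mu\varepsilon .
$$

The bound $\mu|v|\le C$ is preserved until escape. Write

$$
\kappa=\mu/\varepsilon,\quad E_b=\Delta L,\quad \Delta=E_b-E,\quad N=v^2+L'^2,\quad \mathcal A=v\partial_x-L'\partial_v .
$$

Note that $h\kappa=2\mu^2$. Let $\mathsf Df=f(z')-f(z)$ and $\mathcal Lf=h^{-1}\mathbb E\,\mathsf Df$. *Time* means $h$ times the number of steps. On bounded sets, Taylor's formula gives

$$
\mathsf DE=-hv(\mu v+\xi)+\tfrac{h^2}2\big(\xi^2+\mathcal A(vL')\big)+O(\mu h^2). \tag{3}
$$

Let $\oint$ denote the time integral over an orbit of $\mathcal A$. Then $I=\oint v^2$, $J=\oint\sigma v^2$, $I'=\oint1$ and $J'=\oint\sigma$. Put $\bar f=\oint f/I'$. Let $\beta=1/T$, extended by $\beta_*$ above $E_b$. The *separatrix* is the loop $\{E=E_b,\ x\le b\}$. *Even* and *odd* refer to $v$.

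**Lemma 1.** *Let $F(x)$ be smooth, let $0<e\le E_b$, and let $x_0$ be an endpoint of $\{x\le b:L\le e\}$. Then*

$$
w(x)=\int_{x_0}^xF(y)\sqrt{\frac{e-L(y)}{e-L(x)}}\,dy
$$

*is smooth near $x_0$ and between the endpoints, $w(x_0)=0$, and*

$$
\mathcal A(vw)=Fv^2+2(E-e)(w'-F).
$$

*If $\oint Fv^2=0$ at level $e$, both endpoints give the same $w$.*

*Proof.* The zero of $e-L$ at $x_0$ has order one or two. The substitution $y=x_0+t(x-x_0)$ therefore shows smoothness. The identity follows from $2(e-L)(w'-F)=L'w$. The two choices of $w$ differ by a multiple of $\oint Fv^2$. ∎

Apply this with $e=E_b$ and $F=\sigma/J_*$, obtaining $w_b$ from $b$ and $w_-$ from the other endpoint. On the separatrix, $vw_b$ and $\frac12+vw_-$ agree modulo $1$. Patching them by a partition of unity in $x$ gives a smooth $\mathbb R/\mathbb Z$-valued *phase* $\varphi_*$ near the separatrix. It winds once, and

$$
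\mathcal A\varphi_*=\sigma v^2/J_*+\Delta\cdot(\text{smooth}). \tag{4}
$$

Near the saddle, $\varphi_*=vw_b(x)$, where $w_b$ has the sign of $x-b$. Elsewhere on the separatrix, $\varphi_*\ne0$.

**Lemma 2.** *Let $p(x,e)$ be continuous, with $p(a,0)>0$ and $\oint pv^2>0$ for $0<e\le E_b$. Then there are $c,d_0>0$ and a smooth $\chi$ such that, on $\{x\le b,\ E\le E_b+d_0\}$,*

$$
p(x,E)v^2+\mathcal A\chi\ge cN,\qquad|\chi|+|\nabla\chi|^2\le CN .
$$

*Proof.* Partitions of unity in $E$ commute with $\mathcal A$, so it suffices to work near one level $e$. Note that $\mathcal A(-vL')=L'^2-v^2L''$. At $e=0$, take $\chi=-c_1vL'$ with $c_1$ small.

For $e>0$, choose a smooth $F$ with $\oint Fv^2=0$ and $p(\cdot,e)+F>0$. With $w$ from Lemma 1, the choice $\chi=vw-c_1vL'$ gives the lower bound $cN-C|E-e|$. Near the level, this suffices outside any neighborhood of the saddle.

Near the saddle, $|\Delta|\le CN$. Add $vw_1(x)$, where $w_1\le0$ is supported in $(a,b]$, satisfies $w_1'\ge-c/2$, and equals $C_1(x-b)$ near $b$. Then $\mathcal A(vw_1)=v^2w_1'-L'w_1\ge-cN/2$ everywhere. Near $b$, this term absorbs the error if $C_1$ is large. ∎

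Exact correctors are singular at the separatrix, and we need to control their derivatives. Near $b$, choose a coordinate $y(x)$ with $y'>0$ and $L=E_b-y^2/2$. There

$$
\Delta=\tfrac12(y^2-v^2),\qquad\mathcal A=y'(v\partial_y+y\partial_v).
$$

Patch $\frac12(y\partial_y+v\partial_v)$ with $\Delta\nabla\Delta/|\nabla\Delta|^2$, symmetrically in $v$. This gives a smooth vector field $Z$ near the separatrix that is tangent to $\{v=0\}$ and satisfies $Z\Delta=\Delta$.

We have $[Z,\mathcal A]=m\mathcal A$ with $m$ smooth. Moreover, $\Delta\partial_x$ and $\Delta\partial_v$ are smooth combinations of $Z$ and $\mathcal A$. Near the saddle, both facts follow from the formulas. Elsewhere, they hold because a field that annihilates $\Delta$ is a multiple of $\mathcal A$.

Let $\mathcal S$ be the algebra of smooth functions on $\{E<E_b\}$ that, together with each of their iterated $Z$ and $\mathcal A$ derivatives, grow at most like a power of $\log(1/\Delta)$ as $\Delta\to0$. For $f\in\mathcal S$, $\Delta^j\nabla^jf$ obeys the same kind of bound.

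**Lemma 3.** *If $f\in\mathcal S$, then $\oint f\in\mathcal S$, and $\mathcal A\chi=\bar f-f$ has a solution $\chi\in\mathcal S$. If $f$ is even, $\chi$ can be taken odd. If in addition $f=O(E)$ at the minimum, then $\chi=O(E)$ there.*

*Proof.* Near the separatrix, let $P$ be the integral of $f$ along the orbit, starting from $\{v=0,\ x<a\}$. Then $Z^jP$ vanishes on this starting line, and $\mathcal AZ^jP=(Z-m)^jf$. The period is $O(\log(1/\Delta))$, so $P$ satisfies the required bounds over a full turn. This proves $\oint f\in\mathcal S$. Applied to $\bar f-f$, it also gives $\chi$.

Away from the separatrix, use $\tilde y=\operatorname{sign}(x-a)\sqrt{2L}$. Then $\mathcal A$ is $\tilde y'$ times the generator of the rotations $\mathcal R_t$ of $(\tilde y,v)$. Orbit integrals are smooth and radial, hence smooth in $E$. A smooth solution is

$$
\chi=\frac1{2\pi}\int_0^{2\pi}t\,\frac{\bar f-f}{\tilde y'}\circ\mathcal R_t\,dt .
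$$

Patch the two solutions with a cutoff in $E$. For even $f$, take the odd part. Then $\chi=cv+O(E)$ and $\mathcal A\chi=-cL'+O(E)$, so $f=O(E)$ forces $c=0$. ∎

In particular, $I/e$ and $J/e$ are smooth at $0$, with $I\sim2\pi e/\sqrt{H_a}$ and $T(0)=\sigma(a)$. Integrate (4), and its analogue for $\sigma=1$, over an orbit. Near the separatrix this gives

$$
J-J_*,\quad I-I_*,\quad\beta-\beta_*\ \in\ \Delta\mathcal S. \tag{5}
$$

Lemma 3, applied to $\Delta^{-1}(\mathcal A\varphi_*-\sigma v^2/J)$, then gives an exact phase near the separatrix:

$$
\varphi\in\varphi_*+\Delta\mathcal S,\qquad\mathcal A\varphi=\sigma v^2/J(E). \tag{6}
$$

### A.2 Proof of Theorem 1 and Proposition 1

**Lower bound.** Fix a small $e_0>0$ and consider the shell $e_0\le E\le E_b-e_0$. By compactness, $T^+$ is upper semicontinuous. Choose a smooth $\beta_->0$ with $\beta_-<1/T^+$ on the shell and with nearly the same integral there.

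The function $f=\beta_-(\beta_-v^\top\Sigma v-|v|^2)$ has negative mean under every invariant measure in the shell. Hence, for some $t_1$, its average over every orbit segment of length $t_1$ is at most $-c$. Let $\Phi_t$ be the frictionless flow. Then $\chi=\int_0^{t_1}(1-t/t_1)f\circ\Phi_t\,dt$ satisfies $f+\mathcal A\chi\le-c$ in the shell.

Put $\Theta=\varepsilon^{-1}(\int_0^E\beta_-+\mu\chi)$. Then

$$
\mathsf D\Theta=-2\mu\beta_-v\cdot\xi+h\kappa\big(\mathcal A\chi-\beta_-|v|^2-\xi\cdot\nabla_v\chi+o(1)\big).
$$

It follows that $\log\mathbb Ee^{\mathsf D\Theta}=h\kappa(f+\mathcal A\chi+o(1))<0$ in the shell. Below the shell, one step adds at most $e^{Ce_0/\varepsilon}$ to the mean of $e^\Theta$. Stopping at energy $E_b-e_0$ gives

$$
\mathbb P(\tau\le n)\le(n+1)\exp\Big[-\varepsilon^{-1}\Big(\int_0^{E_b-e_0}\beta_--Ce_0-o(1)\Big)\Big].
$$

This proves Proposition 1 and the lower bound in Theorem 1.

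**Upper bound.** Choose a smooth $\beta_+$ with $\beta<\beta_+<\beta+\iota$. Take $\chi$ and $d_0$ from Lemma 2 for $p=\beta_+(\sigma\beta_+-1)$, and put $\Theta=\varepsilon^{-1}(\int_0^E\beta_++\mu\chi)\ge0$. By (3),

$$
\mathsf D\Theta=-h\Theta_v\xi+h\kappa\big(\mathcal A\chi-\beta_+v^2+o(N)\big)+h\mu\big(\beta_+\xi^2+o(1)\big).
$$

Since $\mathsf D\Theta=O(\mu)$, the quantity $\log\mathbb Ee^{\mathsf D\Theta}$ equals the mean of $\mathsf D\Theta$ plus $\frac12+O(\mu)$ times its variance. Therefore

$$
h^{-1}\log\mathbb Ee^{\mathsf D\Theta}\ge\kappa\big(pv^2+\mathcal A\chi-o(N)\big)+\mu\big(\sigma\beta_+-o(1)\big)\ge c\mu .
$$

Thus $\mathcal Le^\Theta\ge c\mu$. From any state, the mean time to escape or reach $E\ge E_b+d_0$ is at most $C\mu^{-1}\exp[(V+C\iota+Cd_0)/\varepsilon]$.

From $E\ge E_b+d_0$, escape occurs within bounded time with probability at least $1/2$. For bounded energies, this follows from convergence to the frictionless flow. For large $|v|$, it follows from $|\mathsf Dv|\le Ch$. So the expected number of attempts is at most two. Let $\iota,d_0\to0$. ∎

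### A.3 Proof of Theorem 2

We construct an approximate solution of $\mathcal Le^\Theta=\mu$ and tilt the chain by it. The escape rate then reduces to an overshoot of the tilted chain.

Write $f\lesssim g$ or $f=\tilde O(g)$ if $|f|\le C\log^C(1/\varepsilon)\,g$. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$. The abbreviation *w.h.p.* means outside an event of negligible probability. Put

$$
d=\varepsilon^{(1+\alpha)/2},\qquad\Delta_d=\max(\Delta,d),\qquad\Omega=\{b_-<x<b,\ E<E_b+d\},
$$

and let $\tau_\Omega$ be the exit step from $\Omega$. We have

$$
\mu\le\varepsilon^{\alpha/2}d,\qquad\mu\kappa\le\varepsilon^{2\alpha},\qquad\kappa d=\mu\varepsilon^\alpha/d\le\varepsilon^{3\alpha/2}.
$$

Fix a small $\Delta_0>0$ such that the phases are defined for $\Delta\le2\Delta_0$.

#### Step 1: the test function

Define

$$
R=\frac E{\varepsilon\sigma(a)},\qquad Y(R)=1+\int_0^R\frac{e^t-1}t\,dt,\qquad K=e^{-R}Y .
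$$

Integration by parts gives $K\sim1/R$ and $|(\log K)^{(j)}|\le C_j(1+R)^{-j}$ for $j\ge1$. We also have

$$
(RK+RK')'=e^{-R},\qquad 2Y'/Y-1\ge c_0>0. \tag{7}
$$

For the inequality, note that $2Y'-Y$ has nonnegative Taylor coefficients and constant term $1$, and that $Y'/Y\to1$. Put

$$
\Lambda(E)=\log K(R)+\log\frac{2\pi E}{\sqrt{H_a}\,I(E)},\qquad U(E)=\frac1\varepsilon\int_0^E\beta+\Lambda(E).
$$

Solve $\mathcal A\chi_i=\bar f_i-f_i$ for

$$
\begin{aligned}
f_1&=\beta(\sigma\beta-1)v^2,\\
f_2&=\varepsilon U'\big(\sigma+\mathcal A(vL')\big)-\Lambda'v^2+\big(\beta'+2\beta\Lambda'+\varepsilon\Lambda''+\varepsilon\Lambda'^2\big)\sigma v^2,\\
f_3&=(2\sigma\beta-1)v\,\partial_v\chi_1-\tfrac23\sigma_3\beta^3v^3 .
\end{aligned}
$$

For $\chi_2$, apply Lemma 3 to the fixed functions $\sigma+\mathcal A(vL')$, $v^2$ and $\sigma v^2$. Then multiply by their coefficients, which depend only on $E$.

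The definition of $T$ gives $\bar f_1=0$. Since $\chi_1$ is odd, $f_3$ is odd, and so $\bar f_3=0$.

Let $w$ come from Lemma 1 with $e=E_b$ and $F=-\beta_*(\sigma\beta_*-1)$. Odd solutions of the corrector equation are unique. Hence (5) and Lemma 3 give $\chi_1=vw+\Delta\chi_4$ near the separatrix, with $\chi_4\in\mathcal S$.

We now remove the singularities. Let $\vartheta$ be a smooth function of $\Delta/d$ that equals $0$ for $\Delta\le d$ and $1$ for $\Delta\ge2d$. Keeping the same names and $U(0)=0$, make the replacements

$$
U'\mapsto\frac{\beta_*}\varepsilon+\vartheta\Big(U'-\frac{\beta_*}\varepsilon\Big),\qquad\chi_1\mapsto vw+\vartheta\Delta\chi_4,\qquad\chi_{2,3}\mapsto\vartheta\chi_{2,3}.
$$

Define

$$
\Psi=\kappa\chi_1+\mu\chi_2+\mu\kappa\chi_3,\qquad\Theta=U(E)+\Psi,\qquad\Theta_*=U(E_b),\qquad S=\Theta-\Theta_* .
$$

For $\Delta\le d$, this reads $S=-\beta_*\Delta/\varepsilon+\kappa vw$, which is also defined one step outside $\Omega$. The cutoff changes $U(E_b)$ by $\tilde O(d^2/\varepsilon)=o(1)$, so

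$$
e^{\Theta_*}\sim\frac{2\pi\varepsilon\sigma(a)}{\sqrt{H_a}\,I_*}\,e^{V/\varepsilon}. \tag{8}
$$

For $j\le2$, Lemma 3 gives $\nabla^j\chi_1\lesssim1+\Delta_d^{1-j}$, $\nabla^j\chi_2\lesssim\Delta_d^{-j}+(E+\varepsilon)^{-j/2}$ and $\nabla^j\chi_3\lesssim\Delta_d^{-j}$. Together with (5), this yields

$$
\begin{gathered}
U'=O(1/\varepsilon),\qquad(E+\varepsilon)U''\lesssim1/\varepsilon,\qquad(E+\varepsilon)^2U'''\lesssim1/(\varepsilon\Delta_d),\\
\Psi\lesssim\kappa(E+\varepsilon+\mu),\qquad\nabla\Psi\lesssim\kappa,\qquad\nabla^2\Psi\lesssim\kappa/\Delta_d .
\end{gathered}\tag{9}
$$

**Lemma 4.** *On $\Omega$ we have $\mathbb Ee^{\mathsf D\Theta}=e^{h(k+r)}$, where $k=\mu e^{-\Theta}$ and $r\lesssim\mu\varepsilon^\alpha/\Delta_d$.*

*Proof.* By (3) and (9),

$$
\mathsf D\Theta=-h(\mu v+\xi)\Theta_v+h\mathcal A\Psi+h\mu\varepsilon\big[(U'+v^2U'')\xi^2+U'\mathcal A(vL')\big]+\tilde O(h\mu^2/\Delta_d).
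$$

In particular,

$$
\mathsf D\Theta=-h\Theta_v\xi+\tilde O(\mu^2),\qquad h\Theta_v=O(\mu). \tag{10}
$$

The $\xi^2$ term is $\tilde O(h\mu)$. Replacing it by its mean therefore changes $\log\mathbb Ee^{\mathsf D\Theta}$ by $\tilde O(h\mu^2)$. Expanding to the third cumulant gives

$$
\begin{aligned}
h^{-1}\log\mathbb Ee^{\mathsf D\Theta}={}&\mathcal A\Psi-\mu v\Theta_v+\mu\varepsilon\big[\sigma(\Theta_v^2+U'+v^2U'')+U'\mathcal A(vL')\big]\\
&-\tfrac16h^2\sigma_3\Theta_v^3+\tilde O(\mu^2/\Delta_d+\mu^2\kappa).
\end{aligned}\tag{11}
$$

First let $\Delta\le2d$. Then $\Theta_v=\beta_*v/\varepsilon+\tilde O(d/\varepsilon)$, and $\mathcal A\Psi=-\kappa\beta_*(\sigma\beta_*-1)v^2+\tilde O(\kappa d)$. So (11) is $\tilde O(\kappa d)$. Since $k$ is exponentially small here, the claim follows.

Now let $\Delta\ge2d$, and substitute $\Theta_v=vU'+\Psi_v$. In the first line of (11), the terms without $\Psi$ equal $\kappa f_1+\mu f_2$. The terms with $\Psi_v$ equal

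$$
\mu(2\varepsilon\sigma U'-1)v\Psi_v+\mu\varepsilon\sigma\Psi_v^2=\mu\kappa(2\sigma\beta-1)v\,\partial_v\chi_1+\tilde O\big(\mu(\mu+\mu\kappa)/\Delta\big).
$$

Since $\Theta_v=\beta v/\varepsilon+\tilde O(\varepsilon^{-1/2})$, the cubic term is $-\frac23\mu\kappa\sigma_3\beta^3v^3+\tilde O(\mu\varepsilon^\alpha)$. The corrector equations therefore reduce (11) to $\mu\bar f_2+\tilde O(\mu\varepsilon^\alpha/\Delta)$.

It remains to compute $\bar f_2$. Using $\beta J=I$,

$$
\oint f_2=I'+I\Lambda'+\varepsilon\big[J(\Lambda''+\Lambda'^2)+J'\Lambda'\big]=\frac IE\,\frac{(RK)'+(RK')'}K+\tilde O(\varepsilon/\Delta).
$$

The second equality uses that $J/(E\sigma(a))$ and $J'/\sigma(a)$ both equal $I/E+\tilde O(E)$. By (7) and $I/(EI')=1+O(E)$, we get $\bar f_2=1/Y(R)+\tilde O(\varepsilon/\Delta)$.

Finally, both $1/Y$ and $e^{-\Theta}$ are at most $Ce^{-cR}$, and $\Theta-\log Y\lesssim(\varepsilon+\mu+\mu\kappa)(1+R)^2$. Hence $1/Y-e^{-\Theta}\lesssim\varepsilon^\alpha$. ∎

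#### Step 2: the tilted chain

Let $Q$ be the chain whose one-step law has density $e^{\mathsf D\Theta-h(k+r)}$ with respect to the original one. By (10), its mean frictional force is

$$
u:=-\mu v-\mathbb E_Q\xi=\mu(2\varepsilon\sigma U'-1)v+\tilde O(\mu^2). \tag{12}
$$

**Lemma 5.** *Uniformly in the initial state and in $t\ge d$, the mean time that the $Q$-chain spends in $\{\Delta\le t\}$ before $\tau_\Omega$ is $\tilde O(t/\mu)$. Moreover,*

$$
\mathbb E_Q\exp\Big(\varepsilon^{-\alpha/2}\sum_{n<\tau_\Omega}h|r(z_n)|\Big)\le2. \tag{13}
$$

*Proof.* We build a Lyapunov function in two parts.

*Away from the saddle.* We have $2\varepsilon\sigma U'-1=2\sigma\beta-1+2(Y'/Y-1)+o(1)$. By (7), this is at least $p-o(1)$, where

$$
p=2\sigma\beta-1-(1-c_0)j_0(E)
$$

and $j_0$ is a fixed cutoff that equals $1$ near $0$ and has small support. Lemma 2 applies to $p$, because $p>0$ on that support and $\oint(2\sigma\beta-1)v^2=I$. For $\hat E=E+\mu\chi\ge0$, equations (3) and (12) give

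$$
\mathcal L_Q\hat E\ge c\mu(N+\varepsilon),\qquad|\mathsf D\hat E|\le Ch(\sqrt N+h).
$$

Here we used $\tilde O(\mu^2)|v|=o(\mu)(v^2+\varepsilon)$. For a large constant $C_1$, it follows that

$$
\mathcal L_Q\log(\hat E+C_1\varepsilon)\ge c\mu\,\frac{N+\varepsilon}{\hat E+C_1\varepsilon}.
$$

This is positive everywhere, and it is at least $c'\mu$ outside any fixed neighborhood of the saddle.

*Near the saddle.* Put $\varrho=y^2+v^2$. By (12), $|u|\le C\mu\sqrt\varrho+o(\sqrt h)$. Hence

$$
\mathcal L_Q(yv)=y'\varrho+o(\varrho+h),\quad\mathcal L_Q\varrho=\sigma h+O(\varrho)+o(h),\quad|\mathsf D(yv)|+|\mathsf D\varrho|\le Ch(\sqrt\varrho+h).
$$

For a large constant $C_2$, Taylor's formula gives

$$
\mathcal L_Q\operatorname{arsinh}\frac{yv}{C_2h}\ge\frac{c\varrho}{\varrho+C_2h}-o(1),\qquad
\mathcal L_Q\log(\varrho+C_2h)\ge\frac{\sigma h/2-C\varrho}{\varrho+C_2h}.
$$

Let $G$ be the first function plus a small multiple of the second. Then $\mathcal L_QG\ge c$ near the saddle, and $|G|\le C\log(1/\varepsilon)$.

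*Combination.* Let $j_1$ be a fixed cutoff around the saddle. For $C_3$ large,

$$
\mathcal L_Q\Big[j_1G+\frac{C_3\log(1/\varepsilon)}\mu\log(\hat E+C_1\varepsilon)\Big]\ge c\quad\text{on }\Omega .
$$

Optional stopping gives $h\,\mathbb E_{Q,z}\tau_\Omega\lesssim\Delta_d(z)/\mu$. The strong Markov property at the first visit to $\{\Delta\le t\}$ proves the first claim.

A dyadic sum and Lemma 4 now give $\mathbb E_Q\sum h|r|\lesssim\varepsilon^\alpha$ from every state. Put $g=2\varepsilon^{-\alpha/2}h|r|$, so that $\mathbb E_Q\sum g\le1/2$ from every state. Expanding the product and using the Markov property yields $\mathbb E_Q\prod(1+g(z_n))\le2$. Since $e^{g/2}\le1+g$, this proves (13). ∎

#### Step 3: the overshoot

Let $S_\dagger=S(z_{\tau_\Omega})$ and $n_0=\beta_*d/(2\varepsilon)$. An exit through $x=b$ has $x-b=O(h)$, so $S_\dagger\ge-o(1)$. An exit through the *top* boundary $E=E_b+d$ has $S_\dagger\ge(2-o(1))n_0$.

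**Lemma 6.** *Uniformly over initial states with $\Delta\ge\Delta_0$,*

$$
\mathbb E_Qe^{-S_\dagger}\sim A(\delta)/\delta .
$$

*Proof.* Passing to subsequences, we may assume that $\delta$ converges in $[0,\infty]$.

**(a) Increments.** Put $\omega=\kappa\sigma\beta^2v^2$ and $\delta(e)=\kappa\beta(e)^2J(e)$, so that $\delta(E_b)=\delta$. On $\{\Delta\le2\Delta_0\}$,

$$
\mathsf DS=O(\mu),\qquad h^{-1}\mathbb E_Q(\mathsf DS)^2=2\omega+\tilde O(\kappa d),\qquad\mathcal L_QS=\omega+\tilde O(\kappa d). \tag{14}
$$

The first two relations follow from (10). The third follows by expanding $\mathbb E_Qe^{-\mathsf DS}=e^{-h(k+r)}$.

By (6) and (12), for $d/3\le\Delta\le2\Delta_0$,

$$
\mathsf D\varphi\lesssim h,\qquad\delta(E)\,\mathcal L_Q\varphi=\omega+\tilde O(\kappa d). \tag{15}
$$

By (4), the same holds on $\{|\Delta|\le d\}$ with $\varphi_*$ and $\delta$ in place of $\varphi$ and $\delta(E)$.

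**(b) Brownian approximation.** Let $\tau_0$ be the first step with $S\ge-n_0$. Then $\tau_0<\tau_\Omega$, and $\Delta\sim d/2$ at that step. Condition on $z_{\tau_0}$, and run the chain until it exits or has $\Delta>d$. By Lemma 5 and the Markov property, this stage takes time at most $\varepsilon^{-\alpha/4}d/\mu$ w.h.p. The errors $\tilde O(\kappa d)$ therefore accumulate to $\tilde O(\varepsilon^{3\alpha/4})$.

Let $s_n=\sum_{\tau_0\le i<n}h\omega(z_i)$, and let $M_n$ be the martingale part of $S(z_n)$ after $\tau_0$. We use Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1). It represents $M_n$ as a Brownian motion evaluated at increasing times $T_n$. The increments of $T_n$ have the same conditional means as $(\mathsf DM)^2$, and their conditional $p$-th moments are at most $C_p$ times those of $(\mathsf DM)^2$.

Lift $\varphi_*$ to $\mathbb R$. The martingale parts of $T_n$ and of $\delta\varphi_*(z_n)$ have increments $\tilde O(\mu^2)$ in every $L^p$. There are at most $\varepsilon^{-\alpha/4}d/(\mu h)$ steps. By Burkholder's inequality, both martingales are uniformly $\tilde O(\varepsilon^{1/4})$ in every $L^p$. So w.h.p., throughout the stage and up to errors $O(\varepsilon^{\alpha/2})$,

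$$
S(z_n)=-n_0+s_n+M_n,\qquad T_n=2s_n,\qquad\delta\big(\varphi_*(z_n)-\varphi(z_{\tau_0})\big)=s_n .
$$

The Brownian modulus of continuity now gives, w.h.p. and uniformly,

$$
S(z_n)=X\Big(\delta\big(\varphi_*(z_n)-\varphi(z_{\tau_0})\big)_+\Big)+o(1),\qquad X(t)=-n_0+t+\sqrt2\,W_t. \tag{16}
$$

Here $W$ is a standard Brownian motion independent of $z_{\tau_0}$. Since $X>-3n_0/2$ for all time w.h.p., the stage ends with an exit.

**(c) The exit rule.** Integer values of $\varphi_*$ correspond to the Brownian times $t_m=t_0+m\delta$, where $t_0\in[0,\delta)$ and $t_0\equiv-\delta\varphi(z_{\tau_0})$ modulo $\delta$. The following statements hold w.h.p.

1. An exit through $b$ has $\varphi_*=O(h)$ modulo $1$. Hence $S_\dagger=X(t_m)+o(1)\ge-o(1)$ for the corresponding $m$.
2. If $\varphi_*$ crosses an integer between two states in $\Omega$, then $v$ changes sign, because $w_b<0$ there. So $v=O(h)$ and $S\le o(1)$. Hence $X(t_m)\le o(1)$ at every $t_m$ passed before the exit.
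3. After an exit through the top, $X$ stays above $n_0/2$. Such exits contribute negligibly both to $e^{-S_\dagger}$ and to $e^{-X}$ at later times.

**(d) Bounded $\delta$.** Suppose $\delta\to0$, and fix $\iota>0$. After hitting $\iota$, the process $X$ stays in $(\iota/2,2\iota)$ for a time $2\delta$ with probability tending to one. By (c), $S_\dagger\to0$ in probability. This agrees with $A(\delta)/\delta\to1$.

Suppose $\delta\to\delta_0\in(0,\infty)$. Restart $X$ when it hits a fixed level $-u$. The limiting walk $X(t_m)$ has $\mathcal N(\delta_0,2\delta_0)$ steps and almost surely never equals $0$. By (c), $S_\dagger$ is asymptotically its overshoot above $0$. Let $u\to\infty$ and apply the Fact of Section 2.2.

**(e) The case $\delta\to\infty$.** For $\ell=\pm\iota$, put $\psi_\ell(t)=\mathbb E[e^{-X(t)};X(t)>\ell]$. We claim that

$$
e^{-\iota}\,\mathbb E_Q\sum_m\psi_\iota(t_m)-o(1/\delta)\le\mathbb E_Qe^{-S_\dagger}\le e^{\iota}\,\mathbb E_Q\sum_m\psi_{-\iota}(t_m)+o(1/\delta). \tag{17}
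$$

The upper bound follows from (c). So does the lower bound if each term is restricted to the event that $X(t_{m'})\le-\iota$ for all $m'<m$. Removing this restriction costs $O(e^{-\delta/4})$. To see this, apply the Markov property at the first $m'$ with $X(t_{m'})>-\iota$, and use $\mathbb Ee^{-(X(t)-X(0))/2}=e^{-t/4}$.

With $\lambda_j=2\pi j/\delta$, Poisson summation gives

$$
\sum_m\psi_\ell(t_m)=\frac1\delta\sum_{j\in\mathbb Z}\hat\psi_\ell(\lambda_j)\,e^{-2\pi ij\varphi(z_{\tau_0})}. \tag{18}
$$

The mean occupation density of $X$ above its starting point is $1$, so $\hat\psi_\ell(0)=e^{-\ell}$. The hitting time of $\ell$ has Fourier transform $\exp[-(n_0+\ell)(\sqrt{1+4i\lambda}-1)/2]$. By the strong Markov property,

$$
|\hat\psi_\ell(\lambda)|\le C\exp\big[-cn_0\min(\lambda^2,|\lambda|^{1/2})\big].
$$

The terms of (18) with $|\lambda_j|>1$ are therefore negligible.

For $0<|\lambda|\le1$, where $\lambda=\lambda_j$, we show that the phase is equidistributed. Define

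$$
\lambda(s)=\frac{2\pi j}{\delta(U^{-1}(\Theta_*+s))},\qquad\rho(s)=\frac{\sqrt{1-4i\lambda(s)}-1}2,\qquad F=\exp\Big(2\pi ij\varphi+\int_{-n_0}^S\rho(s)\,ds\Big).
$$

Then $\rho^2+\rho+i\lambda(s)=0$. We also have $\rho=O(|\lambda|)$, $\rho'\lesssim|\lambda|\varepsilon$ and $\operatorname{Re}\rho\ge c\lambda^2$. Since $U^{-1}(\Theta)=E+\tilde O(\mu)$, equations (14) and (15) give, before $\tau_0$,

$$
\frac{\mathcal L_QF}F=\omega\big(i\lambda(S)+\rho+\rho^2\big)+\tilde O(|\lambda|\kappa d)=\tilde O(|\lambda|\kappa d),
\qquad|F|\le Ce^{-c\lambda^2(\Delta-d)_+/\varepsilon}.
$$

Multiply $F$ by a cutoff in $E$ that equals $1$ for $\Delta\le\Delta_0/2$ and $0$ for $\Delta\ge\Delta_0$. The resulting error is negligible, because $\lambda^2/\varepsilon\ge c\varepsilon/\mu^2\ge c\varepsilon^{-2\alpha}$.

The product vanishes at the initial state and equals $e^{2\pi ij\varphi}+O(|\lambda|\mu)$ at $\tau_0$. Optional stopping and Lemma 5 give

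$$
\big|\mathbb E_Qe^{2\pi ij\varphi(z_{\tau_0})}\big|\lesssim|\lambda|\kappa d\,\frac{d+\varepsilon/\lambda^2}\mu+|\lambda|\mu\lesssim\frac d{|\lambda|}(1+n_0\lambda^2).
$$

After taking expectations, the nonzero frequencies in the sum in (18) total $\tilde O(\delta d)=o(1)$. Insert this in (17) and let $\iota\to0$. ∎

#### Step 4: the escape time

Put $\Gamma=\mu e^{-\Theta_*}A(\delta)/\delta$. By (8), $1/(h\Gamma)$ is asymptotic to the right side of (2). Define

$$
q(z)=\mathbb E_z\exp\Big(-\sum_{n<\tau_\Omega}hk(z_n)\Big)=e^{S(z)}\,\mathbb E_{Q,z}\exp\Big(\sum_{n<\tau_\Omega}hr(z_n)-S_\dagger\Big).
$$

Then $q=1$ outside $\Omega$. Inside $\Omega$, $\mathcal Lq=h^{-1}(e^{hk}-1)q\sim kq$.

By (13), $\sum h|r|\le\varepsilon^{\alpha/4}$ w.h.p., and the exceptional event contributes negligibly to the expectation. Lemma 6 and $k=\mu e^{-\Theta}$ therefore give

$$
\mathcal Lq\sim\Gamma\ \text{ and }\ q=o(1)\quad\text{on }\{\Delta\ge\Delta_0\},\qquad
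0<\mathcal Lq\le C(1+\delta)\Gamma\quad\text{on }\Omega. \tag{19}
$$

For fixed parameters, $\mathcal Lq$ is bounded away from zero, so $\mathbb E_z\tau_\Omega<\infty$.

**The upper region is rarely occupied.** Write $k_i=k(z_i)$. We use the telescoping identity

$$
1=e^{-\sum_{i<n}hk_i}+\sum_{m<n}(e^{hk_m}-1)\,e^{-\sum_{m\le i<n}hk_i}. \tag{20}
$$

Let $g(z)$ be the mean time spent in $\{\Delta<\Delta_0\}$ before $\tau_\Omega$, discounted at rate $k$. In that region $\Theta\ge c/\varepsilon$. Changing measure to $Q$ and using Lemma 5 with the Cauchy–Schwarz inequality gives $g(z)\lesssim e^{\Theta(z)-c/\varepsilon}/\mu$. By (20), the undiscounted mean time is

$$
g(z)+\mathbb E_z\sum_{m<\tau_\Omega}(e^{hk_m}-1)g(z_m)\le e^{-c'/\varepsilon}\big(\Gamma^{-1}+h\mathbb E_z\tau_\Omega\big). \tag{21}
$$

**Exit from $\Omega$.** For $\zeta=e^{-sh\Gamma}$ with $s\ge0$, optional stopping gives

$$
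\mathbb E_z\zeta^{\tau_\Omega}-q(z)=\mathbb E_z\sum_{n<\tau_\Omega}\zeta^n\big[\zeta h\,\mathcal Lq-(1-\zeta)q\big](z_n).
$$

Take $s=0$ and use (19) and (21). This gives $h\Gamma\,\mathbb E_z\tau_\Omega\le1+o(1)$ for all $z\in\Omega$, and $h\Gamma\,\mathbb E\tau_\Omega\to1$ from the minimum. For $s>0$, starting from the minimum, we obtain

$$
\mathbb E\zeta^{\tau_\Omega}=\frac{1-\mathbb E\zeta^{\tau_\Omega}}s+o(1).
$$

Thus $\mathbb E\zeta^{\tau_\Omega}\to1/(1+s)$, and $h\Gamma\tau_\Omega$ is asymptotically standard exponential.

**From $\tau_\Omega$ to $\tau$.** These times differ only after an exit through the top. The discounted probability of such an exit is at most $Ce^{S(z)-(2-o(1))n_0}$. On $\Omega'=\Omega\cap\{E\le E_b+d/2\}$, we have $S\le(1+o(1))n_0$. By (20), the undiscounted probability from $\Omega'$ is at most $C(1+\delta)e^{-n_0/2}=o(1)$.

For small $c_1$, Taylor's formula gives

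$$
\mathcal L(E+c_1\mu vL')\le-c\mu N+C\mu\varepsilon
$$

throughout the valley, since $h|v|\le C\varepsilon$. Outside $\Omega'$, we have $N\ge d\gg\varepsilon$. After an exit through the top, the chain therefore escapes or returns to $\Omega'$ within mean time $C/(\mu d)$.

Consequently, $\mathcal M=\sup_{z\in\Omega'}h\,\mathbb E_z(\tau\wedge n)$ satisfies, uniformly in $n$,

$$
\mathcal M\le(1+o(1))\Gamma^{-1}+o(1)\big(C/(\mu d)+\mathcal M\big).
$$

Hence $\mathcal M=O(1/\Gamma)$ and $h\Gamma\,\mathbb E(\tau-\tau_\Omega)\to0$. Both conclusions pass from $\tau_\Omega$ to $\tau$. ∎

### A.4 Proof of Proposition 2

Let $a=0$ and $b=H^{-1/2}$. Start from

$$
L(x)=\begin{cases}H_-x^2/2,&x\le0,\\ Hx^2/2,&0\le x\le b/2,\\ \frac14-H(b-x)^2/2,&x\ge b/2,\end{cases}
$$

with $L(b_-)=1$. Smooth $L$ near $b/2$, and interpolate $L''$ monotonically just to the left of $0$. Set $\sigma=L''$ for $x<0$ and $\sigma=H$ for $x\ge0$. The two sample losses $L\pm\int\sqrt\sigma$ give $\xi=\pm\sqrt\sigma$. The smoothing changes the estimates below by arbitrarily little, so we compute without it.

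**Momentum.** The left half of $\{E\le e\}$ has area $\pi e/\sqrt{H_-}$. Since $Hx^2/4\le L\le Hx^2/2$ on $[0,b]$, the right half has area $n_e\pi e/\sqrt H$ with $1\le n_e\le\sqrt2$. Therefore

$$
T(e)=\sqrt{HH_-}\;\frac{n_e\sqrt H+\sqrt{H_-}}{n_e\sqrt{H_-}+\sqrt H}.
$$

The last fraction lies in $[2^{-1/2},2^{1/2}]$. This gives the bounds on $V$.

**SGD, upper bound.** On $[0,b]$ we have $L'\le\sqrt H/2$. From any state, a run of $\lceil2/(\varepsilon H)\rceil$ consecutive values $\xi=-\sqrt\sigma$ forces an escape. Hence $\limsup\varepsilon\log\mathbb E\tau_{\rm SGD}\le(2\log2)/H$.

**SGD, lower bound.** SGD cannot reach $b_-$, because both sample gradients push it to the right where $x<0$ and $L>1/2$. Let $L_+=L\mathbf 1_{x\ge0}$ and $0<s<1/H$. Since $\log\cosh t\le t^2/2$,

$$
\log\mathbb E\,e^{s\,\mathsf DL_+/\varepsilon}\le-2s(1-sH)(L_+')^2+O(\varepsilon).
$$

Below any fixed level $L_+=1/4-\iota$, this is positive only where $L_+=O(\varepsilon)$. Optional stopping gives $\mathbb P(\tau_{\rm SGD}\le n)\le C(n+1)e^{-s(1/4-\iota)/\varepsilon}$. Hence $\liminf\varepsilon\log\mathbb E\tau_{\rm SGD}\ge1/(4H)$. ∎

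### A.5 Proof of Proposition 3

We have $\tau=\min_i\tau_i$, where the $\tau_i$ are independent. By Theorem 2, each $\tau_i/\bar\tau_i$ is asymptotically standard exponential. Multiplying the survival functions gives the limit law.

Each family $\tau_i/\bar\tau_i$ is uniformly integrable, because it converges in law and its mean converges to that of the limit. Choosing the index with the smallest $\bar\tau_i$ shows that $\tau\sum_i\bar\tau_i^{-1}\le n\max_i\tau_i/\bar\tau_i$. The mean therefore converges as well. ∎
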